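# Approximating All Bag-of-Paths Distances in Almost Quadratic Time on Balanced Undirected Graphs at Fixed Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential distance of Françoisse, Kivimäki, Mantrach, Rossi and Saerens moves from half the commute cost to the shortest path cost as an inverse temperature $\theta$ grows. They obtain all its values from one matrix inversion, in cubic time. This work replaces the inversion by sparse linear systems and random spanning trees. Consider a connected undirected graph with $n$ nodes and $m$ edges, positive data of logarithmic bit length, and $\theta c_{\max}=O(\log n)$, where $c_{\max}$ is the largest edge cost. A randomized algorithm returns all potential and surprisal distances, and all bag-of-paths probabilities however small, with relative error $\varepsilon\ge n^{-O(1)}$ in expected time $\chi\Gamma^2\varepsilon^{-2}n^{2+o(1)}$. Here $\chi\le2\sqrt n$ measures the imbalance of the degrees, and $\Gamma$ that of the weights. For unit affinities and costs, $\Gamma=e^\theta$. With $\theta$ and $\varepsilon$ fixed, the time is then $n^{2+o(1)}$ whenever the average degree is within a constant factor of the minimum degree, and $n^{5/2+o(1)}$ in general. The best earlier bounds known to us are $\tilde O(mn)$ and $\tilde O(n^{\omega+1/2})$, with $\omega$ the exponent of matrix multiplication. No fast matrix multiplication is used, and lowering the exponent of $\chi$ or $\Gamma$ would yield a truly subcubic Boolean matrix product.

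## 1. Introduction

### 1.1 General introduction

Clustering, classification and visualization of a network often begin with a table of distances between its nodes. The **bag-of-paths** (BoP) framework of Françoisse et al. [1] derives such a table from a Gibbs-Boltzmann distribution on paths. Its main result is that the **potential distance** is a graph-geodetic metric which interpolates between commute cost and shortest path cost, and whose $n^2$ values all follow from the inverse of a single matrix.

The authors of [1] name the $O(n^3)$ cost of this inversion as a drawback. Ordinary fast solvers do not remove it. The distance is the logarithm of a quantity that may be exponentially small in $n$, even at a fixed temperature, so every entry of the inverse is needed to *relative* accuracy.

### 1.2 Sharing the work between ending nodes

The idea of this paper is to treat many ending nodes at once. One linear system gives the total weight of the paths from each starting node to a **group** of ending nodes. Sampling then divides this total among the members.

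Sampling is accurate only for members whose share is not too small. We show that the neighbourhoods of a few random nodes form suitable groups: for every pair $(i,v)$, some group gives $v$ a large share of the paths from $i$, however far $v$ is from $i$. Moreover, one random spanning tree supplies a sample for every starting node.

### 1.3 Contributions and organization of the paper

The parameters $\chi$ and $\Gamma$ are defined in Section 2.2, and the accuracy $\varepsilon$ is at least inverse polynomial in $n$. The contributions are as follows.

- A symmetric diagonally dominant M-matrix with polynomially bounded integer entries and a connected graph is inverted to entrywise relative error $\varepsilon$ in expected time $\chi\Gamma^2\varepsilon^{-2}n^{2+o(1)}$ (Theorem 1).
- The same bound holds for all BoP distances and probabilities of a connected undirected graph with positive $O(\log n)$-bit data and $\theta c_{\max}=O(\log n)$ (Theorem 2). For regular unweighted graphs of any density, with $\theta$ and $\varepsilon$ fixed, this matches the size of the output up to $n^{o(1)}$.
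- The exponents of $\chi$ and $\Gamma$ cannot be lowered without multiplying Boolean matrices in truly subcubic time (Theorem 3).

Section 2 covers earlier work and notation. Section 3 treats one group, and Section 4 assembles the groups into an algorithm. Section 5 returns to the distances, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Related work, background, and notation

### 2.1 Related work

The potential distance is also known as the free energy distance [2]. Chebotarev's walk distances [3] are built from a matrix inverse in a similar way.

The closest work concerns entrywise inversion. Following Chen et al. [4], Ghadiri, Nguyen and Yang [5] invert a diagonally dominant M-matrix with polynomially bounded integer entries in $\tilde O(n^{\omega+1/2})$ bit operations, and a symmetric one in $\tilde O(mn)$. The first exponent is never below $5/2$, and is $2.75$ with the recently announced bound $\omega\le9/4$ [7]. Farfan, Ghadiri and Yang [6] solve one symmetric system in almost linear time, which again gives about $mn$ for the inverse.

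On an unweighted $d$-regular graph with $\theta$ and $\varepsilon$ fixed, we replace $\min\{dn^2,n^{\omega+1/2}\}$ by $n^{2+o(1)}$. This is also below every known bound for a single product of $n\times n$ matrices. The earlier algorithms depend only polylogarithmically on $1/\varepsilon$ and on the weights, so they remain preferable for high accuracy or large $\Gamma$.

At the commute cost end of the family, nearly quadratic time is already known [8, 9]. We reuse the random projection of Spielman and Srivastava [8] for very close pairs. Sampling methods for nonnegative matrix products [13] and for personalized PageRank [10, 11] give relative accuracy above a threshold, at a cost that grows as the threshold falls. Our result has no threshold.

Several ingredients are borrowed. Dominating sets and degree classes come from additive approximations of shortest paths [14, 15], as does the use of Boolean products for hardness. Estimating inverse entries from the roots of random forests builds on Wilson [16]; see [11, 12]. The reweighting in Section 3.2 is Doob's transform, and the fast tree sampler is due to Anari, Liu and Vuong [17]. What is new, to our knowledge, is the share bound of Lemma 1 and its use to make forest sampling accurate on all entries.

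### 2.2 Background and notation

Let $G=(V,E)$ be connected and undirected, without self-loops, and with $n\ge2$. Write $d_v$ for the number of neighbours of $v$. Each edge has an affinity $a_{uv}>0$ and a cost $c_{uv}>0$. The graph is *unweighted* if all of these equal 1.

Put $b_{uv}=a_{uv}e^{-\theta c_{uv}}$ on edges and $b_{uv}=0$ elsewhere. Let $\mathbf D$ be diagonal with entries $\sum_v a_{uv}$, let $\mathbf M=\mathbf D-\mathbf B$, and let $g_{ij}=g_{ji}>0$ be the entries of $\mathbf M^{-1}$.

In the notation of [1], $\mathbf W=\mathbf D^{-1}\mathbf B$ and $\mathbf Z=(\mathbf I-\mathbf W)^{-1}$. Thus $z_{ij}=g_{ij}M_{jj}$, and the weight of the hitting paths is $z^{\rm h}_{ij}=g_{ij}/g_{jj}$. The **BoP probabilities** are $z_{ij}/\sum_{u,v}z_{uv}$ and $z^{\rm h}_{ij}/\mathcal Z_{\rm h}$, where $\mathcal Z_{\rm h}=\sum_{u,v}z^{\rm h}_{uv}\ge n$. For $i\ne j$, the potential and surprisal distances are

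$$
\Delta^\phi_{ij}=-\frac1\theta\log\frac{g_{ij}}{\sqrt{g_{ii}g_{jj}}},\qquad
\Delta^{\rm sur}_{ij}=\theta\Delta^\phi_{ij}+\log\mathcal Z_{\rm h}. \tag{1}
$$

Sections 3 and 4 apply to any **SDDM matrix** $\mathbf M$, meaning a symmetric, positive definite, diagonally dominant matrix with off-diagonal entries $-b_{uv}\le0$. Its graph, assumed connected, has an edge wherever $b_{uv}>0$. We write $w_{uv}=b_{uv}/M_{uu}$. All principal submatrices of $\mathbf M$ have nonnegative inverses.

**Weight imbalance.** Call an edge $uv$ *heavy* if

$$w_{uv}\ge\frac1{\Gamma d_u}\quad\text{and}\quad w_{vu}\ge\frac1{\Gamma d_v}.$$

Here $\Gamma\ge1$ is the least number for which at least half of the edges at every node are heavy. Let $H(u)$ be the set of heavy neighbours of $u$. In the BoP setting, $\Gamma\le(a_{\max}/a_{\min})e^{\theta c_{\max}}$, and $\Gamma=e^\theta$ for an unweighted graph.

**Degree imbalance.** Let $h(u)$ be the largest integer $h\ge2$ such that $u$ has at least $h$ neighbours of degree at most $d_u/h$. Set $h(u)=1$ if there is none, and put $\chi=\frac1n\sum_u h(u)$. Then

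$$
\chi\le\min\Big\{\frac{2m}{n\,d_{\min}},\ \max_{uv\in E}\frac{d_u}{d_v},\ 2\sqrt n\Big\}. \tag{2}
$$

The first two bounds follow directly from the definition. For the third, a node with $h(u)>\sqrt n$ has $h(u)$ neighbours of degree below $\sqrt n$. At most $n^{3/2}$ ordered adjacent pairs end in a node of such a degree. These nodes $u$ therefore contribute at most $n^{3/2}$ to $\sum_u h(u)$, and so do the others.

We call an instance *balanced* if $\chi\Gamma=n^{o(1)}$.

**Conventions.** Time is counted in bit operations, and outputs are floating-point numbers. The notation $x\approx_\alpha y$ means $e^{-\alpha}y\le x\le e^\alpha y$ entrywise. "With high probability" means with failure probability $n^{-c}$ for any prescribed constant $c$.

We use three known results.

- **Entrywise solver** [6, Theorem 1.1 and Lemma 1.6]. Let $\mathbf L$ be SDDM of order $n$ with $\nu$ nonzero entries, and let $\mathbf y\ge0$. Suppose both have integer entries bounded by $n^{O(1)}$. For $\eta\ge n^{-O(1)}$, a vector $\tilde{\mathbf x}\approx_\eta\mathbf L^{-1}\mathbf y$ can be computed with high probability in time $\nu n^{o(1)}$. Moreover, $\|\mathbf L^{-1}\|<n^2$.
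- **Tree paths** [16]. Draw a spanning tree with probability proportional to the product of its edge weights. Its path from $i$ to $j$ has the law of the loop erasure of the weighted random walk from $i$ stopped at $j$.
- **Tree sampler** [17]. In a connected weighted graph with $O(n)$ nodes and $\nu$ edges, $s\le n^{O(1)}$ independent such trees can be drawn, up to total variation $n^{-c}$, in time $\tilde O(\nu+sn)$.

The sampler reads the weights only through the edge-exchange chain of [18], which draws an edge of a cycle in proportion to its reciprocal weight. This needs no subtraction, so floating-point numbers of $O(\log n)$ bits suffice even when the weights vary exponentially.

## 3. Sampling the paths that end in a group of nodes

### 3.1 The share of a node in a neighbourhood

Row $u$ of the identity $\mathbf M\mathbf M^{-1}=\mathbf I$ gives $\sum_{u'}b_{uu'}g_{iu'}\le M_{uu}g_{iu}$. Keeping only the heavy edges, we obtain

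$$
\sum_{u'\in H(u)}g_{iu'}\le\Gamma d_u\,g_{iu}\qquad\text{for all } i,u. \tag{3}
$$

Take $u=v$ in (3). Fewer than $d_v/4$ nodes $\ell\in H(v)$ can have $g_{i\ell}>4\Gamma g_{iv}$. Since $|H(v)|\ge d_v/2$, at least $d_v/4$ of them have $g_{i\ell}\le4\Gamma g_{iv}$. Applying (3) again with $u=\ell$ proves the following.

**Lemma 1.** *For all nodes $i,v$, at least $d_v/4$ nodes $\ell\in H(v)$ satisfy*

$$
\frac{g_{iv}}{\sum_{u\in H(\ell)}g_{iu}}\ \ge\ \frac1{4\Gamma^2d_\ell}. \tag{4}
$$

We call such a node $\ell$ **good** for $(i,v)$. Heaviness is symmetric, so $v\in H(\ell)$. The right-hand side of (4) does not depend on how small $g_{iv}$ is.

### 3.2 Computation of the shares from spanning trees

Split $V$ into sets $R$ and $F$, where $R$ may be empty. Suppose estimates $\tilde g_{rv}\approx_\alpha g_{rv}$ are known for all $r\in R$ and $v\in V$. For $v\in F$, define vectors on $F$ by

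$$
y^v_u=\mathbf 1\{u=v\}+\sum_{r\in R}b_{ur}\tilde g_{rv},\qquad
\mathbf x^v=\mathbf M_{FF}^{-1}\mathbf y^v. \tag{5}
$$

Exact values in place of the estimates would give $x^v_i=g_{iv}$. As $\mathbf M_{FF}^{-1}\ge0$, it follows that

$$
x^v_i\approx_\alpha g_{iv}\qquad(i\in F). \tag{6}
$$

For a nonempty group $C\subseteq F$, put

$$\mathbf y=\sum_{v\in C}\mathbf y^v,\qquad \mathbf f=\mathbf M_{FF}^{-1}\mathbf y=\sum_{v\in C}\mathbf x^v.$$

Build a graph on $F\cup\{*\}$. Each edge $uu'$ inside $F$ gets weight $b_{uu'}f_uf_{u'}$, and each $u$ with $y_u>0$ is joined to $*$ with weight $f_uy_u$. This graph is connected because $G$ is.

A **labelled tree** is drawn as follows. Take a random spanning tree of this graph, rooted at $*$. Each child $u$ of the root draws a label $v\in C$ with probability $y^v_u/y_u$, and all its descendants inherit that label.

**Lemma 2.** *Each node $i\in F$ receives the label $v$ with probability $x^v_i/f_i$.*

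*Proof.* Call this probability $\pi_i$. Loop erasure preserves the edge by which a walk first enters $*$. We may therefore compute $\pi_i$ from the random walk started at $i$, drawing the label at its last node before $*$.

The total weight at $u$ is $f_u(\sum_{u'\in F}b_{uu'}f_{u'}+y_u)=M_{uu}f_u^2$. Conditioning on the first step gives

$$M_{uu}f_u\pi_u=\sum_{u'\in F}b_{uu'}f_{u'}\pi_{u'}+y^v_u.$$

Thus $(f_u\pi_u)_{u\in F}$ solves the system that defines $\mathbf x^v$. ∎

### 3.3 An intuitive interpretation

Consider an unweighted $d$-regular graph at fixed temperature. About $n/d$ random neighbourhoods cover the nodes. Each needs one system of size $nd$. By Lemma 1, it also needs about $d$ trees, each of size $n$. Both costs total about $n^2$, whatever the value of $d$.

## 4. Working with unequal degrees: the complete algorithm

Nodes of low degree require many groups, so their systems must be cheap. We therefore process the degrees in decreasing order. Nodes of high degree, already finished, form the set $R$, and the remaining system is sparse.

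> **Algorithm 1.** Computing an entrywise approximation of $\mathbf M^{-1}$.
>
> **Input:** an SDDM matrix $\mathbf M$ and an accuracy $\varepsilon\le1/2$.
>
> **Output:** estimates $\tilde g_{ij}$ for all pairs.
>
> Set $\beta=\varepsilon/(1+\log_2n)$, $L=c_0\log n$ and $t=L/\beta^2$, with $c_0$ a large constant. For $d=2^{\lfloor\log_2n\rfloor},\dots,4,2,1$:
>
> 1. Let $R=\{v:d_v\ge2d\}$, $F=V\setminus R$ and $T=\{v\in F:d_v\ge d\}$.
> 2. Make each node of $V$ a **landmark** independently with probability $\min\{1,L/d\}$.
> 3. For each landmark $\ell$ whose group $C=H(\ell)\cap T$ is nonempty:
>    - If $d|C|\le d_\ell$, solve (5) for every $v\in C$.
>    - Otherwise compute $\mathbf f$ and draw $s_\ell=\lceil48\Gamma^2d_\ell t\rceil$ labelled trees. Let $X_\ell(i,v)$ count the trees in which $i$ has label $v$. Record the candidate $f_iX_\ell(i,v)/s_\ell$.
> 4. For $i\in F$ and $v\in T$, set $\tilde g_{iv}=\tilde g_{vi}$ to $x^v_i$ if this was computed. Otherwise take the candidate with the largest count.

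If both nodes of a pair lie in $T$, either of its two estimates may be kept. The algorithm reports failure if a pair has no estimate or a subroutine exceeds its time bound.

**Theorem 1.** *Let $\mathbf M$ be an SDDM matrix of order $n$ with a connected graph and integer entries bounded by $n^{O(1)}$. Let $n^{-O(1)}\le\varepsilon\le1/2$. With high probability, Algorithm 1 returns $\tilde g_{ij}\approx_\varepsilon g_{ij}$ for all $i,j$. Its expected time is*

$$\chi\,\Gamma^2\,\varepsilon^{-2}\,n^{2+o(1)}.$$

The proof is in Appendix A. The right-hand sides in (5) can span exponentially many magnitudes, which the solver of [6] does not accept as stated. Appendix B removes this obstacle.

## 5. Application to the two families of distances

### 5.1 Computation of the distances

By (1), Theorem 1 determines $\theta\Delta^\phi_{ij}$ up to an additive error $2\varepsilon$. This is a relative error $O(\varepsilon)$ unless $\theta\Delta^\phi_{ij}$ is small, as happens near the commute cost limit. A random projection handles those pairs (Appendix C), and gives the main result.

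**Theorem 2.** *Let $G$ be connected and undirected. Suppose that its affinities, its costs and $\theta$ are positive ratios of $O(\log n)$-bit integers, with $\theta c_{\max}=O(\log n)$. Let $n^{-O(1)}\le\varepsilon\le1/2$. Then all potential distances, surprisal distances and BoP probabilities can be computed within a factor $1\pm\varepsilon$, with high probability, in expected time $\chi\Gamma^2\varepsilon^{-2}n^{2+o(1)}$.*

### 5.2 Some properties of the running time

Keep the assumptions of Theorem 2 and fix $\varepsilon$. Inequality (2) has the following consequences.

- **Balanced instances take time $n^{2+o(1)}$.** These include graphs with bounded $a_{\max}/a_{\min}$ and bounded $\theta c_{\max}$, provided that the average degree is $O(d_{\min})$ or that adjacent nodes have comparable degrees.
- **Every unweighted graph with $\theta=O(1)$ takes time $\min\{mn/d_{\min},\,n^{5/2}\}\,n^{o(1)}$.** Up to the factor $n^{o(1)}$, this is never above either bound of [5].

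The dependence on $\chi\Gamma^2$ is explained by a reduction, proved in Appendix D.

**Theorem 3.** *Let $N,k,x$ be positive integers and let $1\le\theta=O(\log N)$, with $N\ge xk^2$ and $xe^{2\theta}\ge10^4k$. From Boolean matrices of sizes $N\times k$ and $k\times N$, one can build in time $\tilde O(N^2)$ an unweighted graph with $O(N)$ nodes whose components all have $\chi\le3x$. Its potential distances, given to a suitable relative error $\Theta(1/\log N)$, determine the Boolean product by comparison with a single threshold.*

A square Boolean product splits into $N/k$ such products. Take $k=\lceil N^{1/4}\rceil$, and either $\theta=1$ with $x=10^4k$, or $x=1$ with $\theta=\lceil\frac12\log(10^4k)\rceil$. A running time $\chi^a\Gamma^b\varepsilon^{-O(1)}n^{2+o(1)}$ with $a<1$ or $b<2$ would then give a Boolean product in time $N^{3-\Omega(1)}$.

Taking $\theta=1$, $x=10^4k$ and $k=\Theta(N^{1/3})$, the same would follow from time $n^{7/3-\Omega(1)}$ on all unweighted graphs. These statements do not exclude gains from fast matrix multiplication.

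## 6. Conclusion and further work

On balanced undirected instances, the full table of BoP distances can be approximated in about the time needed to write it down. The reason is that every node holds a large share of the paths into some nearby group, from whichever node those paths start.

The method does not cover directed graphs, and its cost grows as $e^{2\theta}$ towards the shortest path limit. For arbitrary unweighted graphs at fixed temperature, a gap remains between our exponent $5/2$ and the exponent $7/3$ given by the reduction. It would also be useful to lower $\varepsilon^{-2}$ to $\varepsilon^{-1}$, as was done for resistances in [9].

## Appendix A. Accuracy and running time of Algorithm 1

**Accuracy.** Assume for now that solving and sampling are exact. Suppose that, before stage $d$, all pairs meeting $R$ have estimates with error $\alpha\le1/2$. This is vacuous at the first stage. We show that, with high probability, the new estimates have error at most $\alpha+\beta/2$.

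Fix $i\in F$ and $v\in T$. By Lemma 1, at least $d/4$ nodes are good for $(i,v)$, and these nodes depend only on $\mathbf M$. The probability that none is a landmark is at most $e^{-L/4}$. We may thus assume that every such pair has a good landmark.

If $\mathbf x^v$ was computed directly, (6) suffices. Otherwise, all groups containing $v$ were sampled. Condition on the landmarks and on the earlier stages. By Lemma 2, each count $X_\ell(i,v)$ is binomial with mean $\mu=s_\ell x^v_i/f_i$. Chernoff's bound gives

$$
|X_\ell(i,v)-\mu|\le\tfrac\beta4\max\{\mu,t\} \tag{7}
$$

except with probability $2e^{-L/48}$. There are at most $n^3$ counts, so we may assume (7) for all of them. No independence between different starting nodes is needed.

For a good landmark, (4), (6) and $C\subseteq H(\ell)$ give

$$\mu\ge\frac{s_\ell\,e^{-2\alpha}}{4\Gamma^2d_\ell}\ge4t.$$

Its count is therefore at least $3t$, and so is the largest count. By (7), the largest count has mean at least $t$, and so lies within a factor $1\pm\beta/4$ of its mean. The selected candidate equals $x^v_iX_\ell(i,v)/\mu$. By (6), its error is at most $\alpha+\beta/2$.

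**Finite precision.** Appendix B computes $\mathbf f$ and $\mathbf x^v$ to error $\eta=n^{-c_1}$, for any constant $c_1$. This changes each edge weight by a factor $e^{\pm O(\eta)}$. The law of a labelled tree therefore changes by $O(n\eta)$ in total variation.

Since $\Gamma$ and $1/\varepsilon$ are polynomially bounded, only polynomially many trees are drawn. For large $c_1$, the preceding analysis remains valid with high probability, and rounding adds at most $\beta/2$ to the error. Each stage thus adds at most $\beta$. There are at most $1+\log_2n$ stages, so the error never exceeds $\varepsilon$.

**Time for one group.** The rows of $\mathbf M$ indexed by $F$ have $O(nd)$ nonzero entries. By Appendix B, one system costs $dn^{1+o(1)}$.

For a sampled group, first compute $\tilde g_{rC}=\sum_{v\in C}\tilde g_{rv}$ for each $r\in R$. Then compute

$$y_u=\mathbf 1\{u\in C\}+\sum_{r\in R}b_{ur}\tilde g_{rC}.$$

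Storing all partial sums takes time $\tilde O(n|C|+nd)$. To draw a label at $u$, choose a term of this expression in proportion to its size. The first term gives the label $u$. The term of $r$ gives the label $v$ with probability $\tilde g_{rv}/\tilde g_{rC}$. Two binary searches suffice.

Drawing the trees, labelling them and updating the counts takes time $\tilde O(nd+ns_\ell)$. In both branches of step 3, the landmark $\ell$ therefore costs at most

$$
\Gamma^2\varepsilon^{-2}n^{1+o(1)}\big(d+\min\{d|C|,d_\ell\}\big). \tag{8}
$$

**Total time.** Write $h=h(\ell)$. Suppose that $|C|\ge h+1$ and $d_\ell\ge2d(h+1)$. Then $\ell$ has $h+1$ neighbours of degree below $2d\le d_\ell/(h+1)$, contrary to the definition of $h$. Hence

$$\min\{d|C|,d_\ell\}\le4d\,h(\ell).$$

Each node is a landmark with probability at most $L/d$. The expected sum of (8) over one stage is thus at most

$$\Gamma^2\varepsilon^{-2}n^{1+o(1)}\sum_\ell h(\ell)=\chi\Gamma^2\varepsilon^{-2}n^{2+o(1)}.$$

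Finding $\Gamma$ and the groups takes time $\tilde O(m)$ per stage. Summing over the stages proves Theorem 1. ∎

## Appendix B. Solving the systems to entrywise accuracy

### B.1 A perturbation bound

**Lemma 3.** *Let $\mathbf L$ be symmetric positive definite of order $p$, with nonpositive off-diagonal entries and condition number $\kappa$. Let $\mathbf L'$ be symmetric, with $|\mathbf L'-\mathbf L|\le\eta|\mathbf L|$ entrywise and $\eta\kappa\le1/4$. Then $\mathbf L'^{-1}\approx_{16\eta p\kappa}\mathbf L^{-1}$.*

*Proof.* Put $\mathbf L_\tau=\mathbf L+\tau(\mathbf L'-\mathbf L)$ for $0\le\tau\le1$. Since $|\mathbf L|=2\,\mathbf{Diag}(\mathbf L)-\mathbf L$, we have $\|\mathbf L'-\mathbf L\|\le2\eta\|\mathbf L\|$. Thus $\mathbf L_\tau$ is positive definite with nonpositive off-diagonal entries. Its inverse $\mathbf Q$ is nonnegative, and $\|\mathbf Q\|\le2\|\mathbf L^{-1}\|$.

We also have $q_{iu}q_{uj}\le q_{uu}q_{ij}$. For $u\in\{i,j\}$ this is an equality. Otherwise, $q_{ij}-q_{iu}q_{uj}/q_{uu}$ is an entry of the nonnegative inverse of $\mathbf L_\tau$ with row and column $u$ deleted.

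Finally,

$$\Big|\frac{d\mathbf Q}{d\tau}\Big|\le2\eta\,\mathbf Q|\mathbf L_\tau|\mathbf Q\le4\eta\,\mathbf Q\,\mathbf{Diag}(\mathbf L_\tau)\,\mathbf Q.$$

Entry $(i,j)$ of the last matrix is at most $4\eta q_{ij}\sum_u(\mathbf L_\tau)_{uu}q_{uu}\le16\eta p\kappa\,q_{ij}$. Integrating over $\tau$ completes the proof. ∎

### B.2 Right-hand sides of exponential range

We must compute $\mathbf f=\mathbf M_{FF}^{-1}\mathbf y$ for a group $C$, given $\alpha\le1/2$. The vectors $\mathbf x^v$ are the case $|C|=1$.

Let $U=n^{O(1)}$ bound the entries of $\mathbf M$. For adjacent $r,u$, row $r$ of $\mathbf M\mathbf M^{-1}=\mathbf I$ gives $g_{rv}\ge g_{uv}/U$. Hence $U^{-n}\le g_{ij}\le n^2$, and the positive entries of $\mathbf y$ lie in the range $2^{\pm O(n\log n)}$. Furthermore, for some $Q=n^{O(1)}$,

$$
f_u\le Qy_u\quad\text{whenever } y_u>0. \tag{9}
$$

Indeed, if $u\in C$, then $y_u\ge1$ and $f_u\le2n^3$. If $u$ has a neighbour $r\in R$, then $y_u\ge\tilde g_{rC}\ge e^{-2\alpha}f_u/U$ by (6).

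We generate the magnitudes in $\mathbf y$ with an auxiliary path. Rescale so that $\mathbf y\le1$, and choose an integer $P=n^{O(1)}$. Round each positive entry to

$$y_u=q_u2^{-k(u)}/P,\qquad P/2\le q_u\le P,$$

with $q_u$ and $k(u)\ge0$ integers. Put $q_u=0$ for the other entries. This changes $\mathbf f$ by a factor $1\pm O(1/P)$, and (9) still holds with $2Q$ in place of $Q$.

Choose $p=O(n\log n)$ with $p\ge n$ and $p\ge\max_uk(u)$. Let $\mathbf J$ be tridiagonal on $\{0,\dots,p\}$, with diagonal $(4,5,\dots,5,4)$ and neighbouring entries $-2$. Its row sums are at least 1. The vector $\boldsymbol\psi=(2^{-k})_k$ satisfies $\mathbf J\boldsymbol\psi=3\mathbf e_0$.

Let $\mathbf S$ have entry $q_u$ at position $(u,k(u))$ and zeros elsewhere, so that $\mathbf S\boldsymbol\psi=P\mathbf y$. For an integer $K\ge2nPQ$, set

$$
\mathbf L=\begin{pmatrix}K\mathbf M_{FF}+\mathbf{Diag}(\mathbf q)&-\mathbf S\\-\mathbf S^{\rm T}&K\mathbf J\end{pmatrix}.
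$$

This integer matrix is symmetric and diagonally dominant. The matrix $\mathbf L/K$ differs from $\mathbf M_{FF}\oplus\mathbf J$ by $O(nP/K)$ in norm. For large $K=n^{O(1)}$, it is therefore SDDM, with condition number bounded by a polynomial in $n$ that does not depend on $K$.

Form $\mathbf L'$ by removing $\mathbf{Diag}(\mathbf q)$ and adding $2^k(P/K)(\mathbf S^{\rm T}\mathbf f)_k$ to the diagonal entry of each path node $k$. Direct substitution gives

$$\mathbf L'\binom{P\mathbf f/K}{\boldsymbol\psi}=\binom{\mathbf 0}{3K\mathbf e_0}.$$

By (9), each added term is at most $2nP^2Q/K\le P$. All diagonal entries of $\mathbf L$ are at least $K$, so $|\mathbf L'-\mathbf L|\le(P/K)|\mathbf L|$.

By Lemma 3, solving with $\mathbf L$ in place of $\mathbf L'$ recovers $\mathbf f$ to any prescribed inverse polynomial relative error, once $P$ and then $K$ are large enough. The new system has polynomially bounded integer data and $O(nd+n\log n)$ nonzero entries. The solver of [6] handles it in time $dn^{1+o(1)}$. ∎

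## Appendix C. Relative accuracy of the distances

Under the assumptions of Theorem 2, the nonzero entries and the row sums of $\mathbf M$ have absolute values between $n^{-O(1)}$ and $n^{O(1)}$. Its condition number is therefore polynomial.

Round $\mathbf M$ symmetrically to a small inverse polynomial relative error, and scale it to integers. The result is SDDM, and $\Gamma$ at most doubles. By Lemma 3, the inverse changes, apart from the scaling, by an inverse polynomial relative error as small as desired.

Theorem 1 now gives the BoP probabilities to relative error $O(\varepsilon)$. It also gives $\theta\Delta^\phi_{ij}$ and $\Delta^{\rm sur}_{ij}$ to additive error $O(\varepsilon)$. Since $\Delta^{\rm sur}_{ij}\ge\log2$, this settles the surprisal distance. It also settles each potential distance whose estimate of $\theta\Delta^\phi_{ij}$ exceeds 1.

We may assume that $\varepsilon$ is below a small constant, so the remaining pairs have $\theta\Delta^\phi_{ij}\le2$. For these, consider

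$$\sigma_{ij}=\frac{g_{ii}g_{jj}-g_{ij}^2}{g_{ii}g_{jj}}=1-e^{-2\theta\Delta^\phi_{ij}}.$$

Write $\mathbf M=\mathbf E^{\rm T}\mathbf E$. Here $\mathbf E$ has a row $\sqrt{b_{uv}}(\mathbf e_u-\mathbf e_v)^{\rm T}$ for each edge, and a row $(M_{uu}-\sum_vb_{uv})^{1/2}\mathbf e_u^{\rm T}$ for each node. The columns of $\mathbf E\mathbf M^{-1}$ have Gram matrix $\mathbf M^{-1}$.

Let $\boldsymbol\Pi$ be a scaled random sign matrix with $O(\varepsilon^{-2}\log n)$ rows. With high probability, it preserves within $1\pm\varepsilon$ the squared lengths of any fixed family of $O(n^2)$ vectors [20]. For each pair of columns, apply this to an orthonormal basis of their plane, and to the sum and difference of the two basis vectors. All squared lengths in that plane are then preserved within $1\pm O(\varepsilon)$. So are the diagonal entries and the determinant of the $2\times2$ Gram matrix, and hence so is $\sigma_{ij}$.

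Because $\sigma_{ij}\le1-e^{-4}$, the formula $\theta\Delta^\phi_{ij}=-\frac12\log(1-\sigma_{ij})$ turns this into a relative error $O(\varepsilon)$ in the distance.

The matrix $\boldsymbol\Pi\mathbf E\mathbf M^{-1}$ requires $O(\varepsilon^{-2}\log n)$ systems. Each is solved to inverse polynomial absolute error in time $\tilde O(m)$ [19]. This precision suffices because $g_{ii}\ge n^{-O(1)}$ and $\theta\Delta^\phi_{ij}\ge\theta c_{\min}\ge n^{-O(1)}$. All inner products take time $\tilde O(n^2/\varepsilon^2)$. Dividing $\varepsilon$ by a constant proves Theorem 2. ∎

## Appendix D. Reduction from Boolean matrix products

**Construction.** Let $\mathbf X,\mathbf Y$ be the two matrices, and let bars denote Boolean complements. Put

$$\mathbf X'=(\mathbf X\ \ \bar{\mathbf X}\ \ \mathbf 0),\qquad
\mathbf Y'=\begin{pmatrix}\mathbf Y\\ \mathbf 0\\ \bar{\mathbf Y}\end{pmatrix}.$$

The integer product is unchanged. Every row of $\mathbf X'$ and every column of $\mathbf Y'$ has exactly $k$ ones.

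Let $t=\lceil N/(xk^2)\rceil$ and $s=xkt$. For each of the $3k$ inner indices $r$, create a clique $C_r$ with $2s$ nodes. Divide it into a row side and a column side, each made of $xk$ blocks of $t$ nodes.

Create a *terminal* for each row $i$. Whenever $X'_{ir}=1$, join it to all nodes of block $i\bmod xk$ on the row side of $C_r$. Treat the columns of $\mathbf Y'$ in the same way, using the column sides.

There are at most $14N$ nodes. Every terminal has degree $kt$. A clique node has at most $kt$ terminal neighbours, so its degree lies in $[s,3s]$. By (2), every component has $\chi\le3x$. A component containing a terminal has $\Theta(N)$ nodes. Terminals in different components have product entry zero and infinite distance.

**Upper bound for a zero entry.** Fix a row $i$, and put

$$f(u)=z^{\rm h}_{ui},\qquad w=e^{-\theta},\qquad \eta=w^2/x<1/4,\qquad \lambda=w^3t/s^2.$$

Then $f(i)=1$, and $d_uf(u)=w\sum_{v\sim u}f(v)$ for $u\ne i$. Let $\sigma$ be the sum of $f$ over the terminals other than $i$, and let $S_r=\sum_{u\in C_r}d_uf(u)$. Summing the equations over a clique, and using $w\le1/2$, gives

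$$S_r\le2wt(X'_{ir}+\sigma),\qquad \sum_rS_r\le2wkt(1+\sigma).$$

The second bound uses that each terminal meets exactly $k$ cliques. Summing the equations over the terminals other than $i$ gives

$$\sigma\le\frac ws\sum_rS_r\le2\eta(1+\sigma).$$

Hence $\sigma\le4\eta\le1$.

Let $b$ be the maximum of $f$ over the column terminals. A node on the column side of $C_r$ has $f(u)\le wS_r/s^2+wb/x$. Every column $j$ therefore satisfies

$$f(j)\le2\lambda\Big(\frac{(\mathbf{XY})_{ij}}k+\sigma\Big)+\eta b.$$

Taking the maximum over $j$ gives $b\le6\lambda$. Thus $f(j)\le14\lambda\eta$ whenever $(\mathbf{XY})_{ij}=0$.

**Lower bound for a nonzero entry.** Suppose that $X_{ir}=Y_{rj}=1$. The natural walk from $j$ enters $C_r$ with probability $1/k$. It then moves to a neighbour of $i$ with probability at least $t/(3s)$, and on to $i$ with probability at least $1/(3s)$. Hence $f(j)\ge\lambda/(9k)$.

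**Reading off the product.** The two bounds differ by a factor $xe^{2\theta}/(126k)>79$. All terminals have the same degree, and $1\le z_{uu}\le1/(1-w)\le2$. By (1), $e^{-\theta\Delta^\phi_{ij}}$ is therefore within a factor $\sqrt2$ of $f(j)$.

Put $\tau=\log(9\sqrt2\,k/\lambda)=O(\log N)$. A nonzero entry gives $\theta\Delta^\phi_{ij}\le\tau$, and a zero entry gives $\theta\Delta^\phi_{ij}>\tau+3$. A relative error of $1/(\tau+3)$ separates the two cases, which proves Theorem 3. ∎
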